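# Sobolev Least Squares by a Single Projection

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main theorem of Yatchew and Bos (1997). The theorem concerns least squares over a Sobolev ball of order $m>q/2$ on the unit cube in $\mathbb R^q$ that contains the regression function. It states that the average squared residual is strongly consistent and asymptotically normal, and that the in-sample mean squared error is $O_p(T^{-2m/(2m+q)})$. We derive all three conclusions from one inequality, obtained by projecting the errors on piecewise polynomials and computing a variance. No covering numbers, eigenvalue estimates or concentration inequalities are used. The design is arbitrary. The errors, which are i.i.d., centred and independent of the design, need two moments for consistency and the rate, and four for normality.

Keywords: nonparametric regression, least squares, Sobolev space, representor, rate of convergence, residual variance, averaged Taylor polynomial

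## TABLE OF CONTENTS

## 1. INTRODUCTION

This paper reproves Theorem 3.1.2 of Yatchew and Bos (1997), which gives consistency, a rate of convergence and a central limit theorem for Sobolev least squares. Their treatment of the partial linear model and of the bootstrap is built on that theorem and its multi-equation version. Their proof imports two substantial results. One is the metric entropy of a Sobolev ball. The other is a weighted maximal inequality of Van de Geer (1990), which is proved by chaining and peeling.

Our argument has two steps. First, Taylor's formula shows that every function in the ball lies uniformly within $O(k^{q/2-m})$ of a piecewise polynomial with $O(k^q)$ coefficients, which depends linearly on the function.

Second, we regress the errors on these piecewise polynomials. The explained sum of squares has mean $O(k^q)$. The regression residual is orthogonal to the piecewise polynomials, so its inner product with a function in the ball involves only the Taylor remainder. By Cauchy-Schwarz in the Sobolev space, the largest such inner product has mean $O(T^{1/2}k^{q/2-m})$. Equating the two orders gives the rate. The regression is a device of the proof and does not alter the estimator.

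Section 2 states the approximation result. Section 3 bounds the amount of noise that a Sobolev ball can fit, deduces the main theorem, and then treats systems of equations. All proofs are in the Appendix. Beyond calculus and elementary inequalities, they use only the Riesz representation theorem, and the strong law and central limit theorem for i.i.d. variables.

Routes to the rate that avoid entropy are known. The closest is spectral (Mendelson (2002), Bartlett, Bousquet and Mendelson (2005), Wainwright (2019, Ch. 13)). One bounds the error by the fixed point of a localized complexity, bounds that complexity by separating the large eigenvalues of the kernel from the small ones, and then estimates the eigenvalues. Belkin (2018) controls kernel eigenvalues by approximation theory, and Janz, Akhavan and Tsybakov (2026) use approximation to bound the effective dimension of kernel matrices over arbitrary designs. The division into a finite dimensional part and a small remainder comes from this literature. Our simplification is to apply the approximating space directly to the errors. The approximation step remains, but the kernel matrix, its spectrum and the localization theorem are no longer needed.

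Eggermont and LaRiccia (2006) have a brief second moment argument for univariate smoothing splines. It works in a norm defined by the design density, and so requires a further theorem comparing sums with integrals. Page and Grünewälder (2019) use the Cauchy-Schwarz step, without a projection, for norm-constrained least squares. That gives order $T^{-1/2}$, just short of what asymptotic normality requires. The quantity we bound is the offset complexity of Liang, Rakhlin and Sridharan (2015), with the errors in place of random signs. Averaged Taylor polynomials go back to Sobolev (see Dupont and Scott (1980)). Passing from a subsequence to a strong law by monotonicity is a standard device (see Etemadi (1981)). For least squares under weak moment conditions, see Kuchibhotla and Patra (2022) and Mollenhauer et al (2025). What we offer is the short proof assembled from these ideas; the rate itself is not new.

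Throughout, boldface denotes the vector of values of a function at the design points, e.g., $\mathbf g=(g(x_1),\dots,g(x_T))'$, and $|\cdot|$ denotes Euclidean length.

## 2. SOBOLEV SPACE APPROXIMATION

Let $Q^q=[0,1]^q$ and let $m>q/2$ be an integer. For a multi-index $\alpha$, put $|\alpha|_1=\sum\alpha_i$ and $|\alpha|_\infty=\max\alpha_i$. Let $C^m$ consist of the functions on $Q^q$ with continuous derivatives $D^\alpha g$, $|\alpha|_\infty\le m$. As in Yatchew and Bos (1997), $\mathcal H^m$ is the Hilbert space obtained by completing $C^m$ under

$$\langle f,g\rangle_{Sob}=\sum_{|\alpha|_\infty\le m}\int_{Q^q}D^\alpha f\,D^\alpha g. \tag{2.1}$$

Our estimates involve only derivatives with $|\alpha|_1\le m$. Every statement and proof therefore holds also for the customary Sobolev norm, in which $|\alpha|_1$ replaces $|\alpha|_\infty$.

**THEOREM 2.1:** *Let $m>q/2$. Elements of $\mathcal H^m$ are continuous functions, and evaluation at a point is a bounded linear functional. For each integer $k\ge1$ there is a linear map $A_k$ from $\mathcal H^m$ into a space $V_k$ of functions on $Q^q$, with $\dim V_k\le(mk)^q$, such that*

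$$\sup_x|g(x)-A_kg(x)|\le c\,k^{q/2-m}\|g\|_{Sob},\qquad c=\frac{q^m}{(m-1)!\,(m-q/2)}. \tag{2.2}$$
∎

The result is classical. We prove it in full so that no part of the work is left to a citation.

## 3. SOBOLEV LEAST SQUARES

### 3.1 Fitting Pure Noise

Fix $L>0$ and put $r=2m/(2m+q)$. Note that $m>q/2$ is equivalent to $r>1/2$. For points $x_1,\dots,x_T\in Q^q$ and a vector $\upsilon\in\mathbb R^T$, define

$$Z_T(\upsilon)=\sup_{\|g\|^2_{Sob}\le4L}\left(2\upsilon'\mathbf g-|\mathbf g|^2\right)=|\upsilon|^2-\inf_{\|g\|^2_{Sob}\le4L}|\upsilon-\mathbf g|^2. \tag{3.1.1}$$

Thus $Z_T\ge0$ is the reduction in the sum of squares achieved by fitting a Sobolev ball to $\upsilon$.

**THEOREM 3.1.1:** *Let $m>q/2$ and let $x_1,\dots,x_T$ be any fixed points of $Q^q$. Suppose the random vector $\upsilon$ satisfies $E(b'\upsilon)^2\le\sigma^2|b|^2$ for all $b\in\mathbb R^T$. Then*

$$E\,Z_T(\upsilon)\le C\,T^{1-r},\qquad C=2^q\left(m^q\sigma^2+4c\,\sigma L^{1/2}\right). \tag{3.1.2}$$
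∎

### 3.2 The Single Equation Model

The observations are

$$y_t=f_o(x_t)+\upsilon_t,\qquad t=1,\dots,T. \tag{3.2.1}$$

**ASSUMPTIONS FOR THE SINGLE EQUATION MODEL:** *i) $x_1,x_2,\dots$ is any sequence in $Q^q$, fixed or random; ii) $\upsilon_1,\upsilon_2,\dots$ are i.i.d. with mean 0 and variance $\sigma^2<\infty$, and are independent of the sequence $\{x_t\}$; iii) $m>q/2$ and $f_o\in\mathfrak F=\{f\in\mathcal H^m:\|f\|^2_{Sob}\le L\}$.* ∎

**THEOREM 3.2.1:** *Under these assumptions, let $\hat f$ minimize $\frac1T\sum(y_t-f(x_t))^2$ over $\mathfrak F$, and let $s^2$ be the minimum.*[1] *Then:*

*(a) $s^2\xrightarrow{a.s.}\sigma^2$;*

*(b) $\frac1T\sum(\hat f(x_t)-f_o(x_t))^2$ has expectation at most $4CT^{-r}$, and hence is $O_p(T^{-r})$;*

*(c) if $E\upsilon_1^4<\infty$, then $T^{1/2}(s^2-\sigma^2)\xrightarrow{D}N(0,Var(\upsilon_1^2))$.* ∎

Yatchew and Bos assume in addition that the errors are bounded and that the $x_t$ are i.i.d. with density bounded away from zero. Their Theorem 3.1.2 is therefore a special case, in all three parts.[2]

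The proof uses only two facts about $\hat f$: it lies in $\mathfrak F$, and it fits the data at least as well as $f_o$. The conclusions thus hold for any measurable estimator with these properties. Examples are least squares over $\mathfrak F$ subject to monotonicity or concavity restrictions that $f_o$ satisfies.

### 3.3 The Multi-Equation Model

The same inequality covers systems. Let $y_t$, $f_o$ and $\upsilon_t$ in (3.2.1) have $p$ components.

**ASSUMPTIONS FOR THE MULTI-EQUATION MODEL:** *i) $\{x_t\}$ is as in Section 3.2; ii) the $\upsilon_t$ are i.i.d. with mean 0 and finite covariance matrix $\Sigma$, and are independent of $\{x_t\}$; iii) $m>q/2$ and $\|f_{oi}\|^2_{Sob}\le L_i$ for $i=1,\dots,p$; iv) $\Lambda$ is a fixed symmetric positive definite matrix.* ∎

Let $\hat f$ minimize $\sum_t[y_t-f(x_t)]'\Lambda[y_t-f(x_t)]$ subject to $\|f_i\|^2_{Sob}\le L_i$ for all $i$. Put $\hat\Sigma=\frac1T\sum_t[y_t-\hat f(x_t)][y_t-\hat f(x_t)]'$.

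**THEOREM 3.3.1:** *Under these assumptions:*

*(a) $\hat\Sigma\xrightarrow{a.s.}\Sigma$;*

*(b) for all $i,j$,*

$$E\,\frac1T\sum_t|\hat f(x_t)-f_o(x_t)|^2\le C'T^{-r},\qquad E\,\Big|\Big[\hat\Sigma-\frac1T\sum_t\upsilon_t\upsilon_t'\Big]_{ij}\Big|\le C'T^{-r},$$

*where $C'$ depends only on $m,q,p,\Lambda,\max L_i$ and an upper bound on the trace of $\Sigma$;*

*(c) if $E|\upsilon_1|^4<\infty$, then $T^{1/2}\,vec(\hat\Sigma-\Sigma)\xrightarrow{D}N(0,Cov[vec(\upsilon_1\upsilon_1')])$.* ∎

By part (b), $T^{1/2}(\hat\Sigma-\frac1T\sum\upsilon_t\upsilon_t')\xrightarrow{P}0$ even if $f_o$ and the error law change with $T$, provided the $L_i$ are fixed and the variances stay bounded. With $\Lambda=I$, this is the triangular array result that Yatchew and Bos (1997, Section 3.3) use to justify the bootstrap in the partial linear model.

## 4. CONCLUDING REMARKS

In a Hilbert space, the supremum of a random linear functional over a ball is a multiple of a norm, and the mean square of that norm is a sum of variances. Once a piecewise polynomial has been projected out, this observation is enough to give the rate $T^{-2m/(2m+q)}$.

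The argument depends on the Hilbert norm. It does not replace entropy methods for general classes of functions, such as those allowed in the testing theory of Yatchew and Bos. Nor does it give the exponential tail bounds that appear as intermediate steps in their proof. The main theorem needs neither.

## FOOTNOTES

[1] The ball $\mathfrak F$ is weakly compact and evaluation is bounded and linear, so $\{\mathbf f:f\in\mathfrak F\}$ is compact and convex. Hence a minimizer exists and its fitted vector is unique. That vector is measurable, being the limit of the fitted vectors of near-minimizers chosen from a countable dense subset of $\mathfrak F$. The variable $Z_T$ is measurable because it is a supremum of continuous functions of the design and the errors. The same remarks apply to systems.

[2] Convergence in distribution in (c) gives only convergence in probability in (a). For (a), Yatchew and Bos also point to a uniform law of large numbers. Here the ordinary strong law suffices.

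## APPENDIX - PROOFS

**PROOF OF THEOREM 2.1:** Partition $Q^q$ into $k^q$ cubes of side $1/k$, assigning shared faces arbitrarily. Let $V_k$ consist of the functions that are polynomials of degree less than $m$ on each cube, so that $\dim V_k\le(mk)^q$. For $x$ in the cube $B$, average the Taylor polynomial of $g$ over its base point:

$$A_kg(x)=k^q\int_B\ \sum_{|\alpha|_1<m}\frac{(x-a)^\alpha}{\alpha!}D^\alpha g(a)\,da.$$

For $g\in C^m$, Taylor's formula with integral remainder gives

$$g(x)-A_kg(x)=\sum_{|\alpha|_1=m}\frac{m}{\alpha!}\int_0^1u^{m-1}\left[k^q\int_B(x-a)^\alpha D^\alpha g\big(x+u(a-x)\big)\,da\right]du.$$

Here $|(x-a)^\alpha|\le k^{-m}$. As $a$ ranges uniformly over $B$, the point $x+u(a-x)$ ranges uniformly over a subcube of side $u/k$. By Cauchy-Schwarz, the average of $|D^\alpha g|$ over that subcube is at most $(k/u)^{q/2}\|g\|_{Sob}$. Since $\sum_{|\alpha|_1=m}1/\alpha!=q^m/m!$,

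$$|g(x)-A_kg(x)|\le\frac{q^m}{(m-1)!}\,k^{q/2-m}\,\|g\|_{Sob}\int_0^1u^{m-1-q/2}\,du.$$

Because $m>q/2$, the integral equals $1/(m-q/2)$. This is (2.2) for $g\in C^m$.

The definition of $A_k$ shows that it is bounded from the Sobolev norm to the supnorm. Taking $k=1$ in (2.2), we get $\sup|g|\le const\cdot\|g\|_{Sob}$ on $C^m$. Sequences that are Cauchy in the Sobolev norm therefore converge uniformly, and both this bound and (2.2) pass to the completion. ∎

**PROOF OF THEOREM 3.1.1:** Take $k=\lceil T^{1/(2m+q)}\rceil$. Let $P$ be the orthogonal projection of $\mathbb R^T$ on $\{\mathbf h:h\in V_k\}$, and let $e=(I-P)\upsilon$. By (2.2) and the Riesz theorem, there are nonrandom $\rho_t\in\mathcal H^m$ with

$$g(x_t)-A_kg(x_t)=\langle\rho_t,g\rangle_{Sob}\ \text{ for all }g,\qquad\|\rho_t\|_{Sob}\le c\,k^{q/2-m}.$$

Put $w=\sum_te_t\rho_t$. Since $e$ is orthogonal to the vector of values of $A_kg$, we have $e'\mathbf g=\langle w,g\rangle_{Sob}$. Hence, whenever $\|g\|^2_{Sob}\le4L$,

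$$2\upsilon'\mathbf g-|\mathbf g|^2=|P\upsilon|^2-|P\upsilon-\mathbf g|^2+2e'\mathbf g\ \le\ |P\upsilon|^2+4L^{1/2}\|w\|_{Sob}. \tag{A.1}$$

The right side does not involve $g$, so it bounds $Z_T$.

Applying the moment hypothesis to an orthonormal basis of the range of $P$ gives $E|P\upsilon|^2\le\sigma^2(mk)^q$. The hypothesis also gives $E(b'e)^2\le\sigma^2|(I-P)b|^2\le\sigma^2|b|^2$. So, if $\{\phi_j\}$ is an orthonormal basis for the span of the $\rho_t$,

$$E\|w\|^2_{Sob}=\sum_jE\Big(\sum_te_t\langle\rho_t,\phi_j\rangle_{Sob}\Big)^2\le\sigma^2\sum_t\|\rho_t\|^2_{Sob}\le\sigma^2c^2\,T\,k^{q-2m}.$$

Taking expectations in (A.1),

$$E\,Z_T\le\sigma^2m^qk^q+4c\,\sigma L^{1/2}\,T^{1/2}k^{q/2-m}.$$

By the choice of $k$, we have $T^{1/2}k^{q/2-m}\le k^q\le2^qT^{1-r}$, and (3.1.2) follows. ∎

**PROOF OF THEOREM 3.2.1:** Let $\upsilon=(\upsilon_1,\dots,\upsilon_T)'$ and $Z_T=Z_T(\upsilon)$. Theorem 3.1.1, applied conditionally on the design, gives $EZ_T\le CT^{1-r}$.

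Put $g=\hat f-f_o$, so that $\|g\|^2_{Sob}\le4L$. Since $f_o$ is feasible, $Ts^2=|\upsilon-\mathbf g|^2\le|\upsilon|^2$. Thus

$$0\ \le\ |\upsilon|^2-Ts^2\ =\ 2\upsilon'\mathbf g-|\mathbf g|^2\ \le\ Z_T. \tag{A.2}$$

*Part (b).* Insert $g/2$ in (3.1.1), and use $\upsilon'\mathbf g\ge|\mathbf g|^2/2$ from (A.2):

$$Z_T\ge\upsilon'\mathbf g-|\mathbf g|^2/4\ge|\mathbf g|^2/4.$$

Now divide by $T$ and take expectations.

*Part (c).* By (A.2), $T^{1/2}(s^2-\sigma^2)$ differs from $T^{-1/2}\sum(\upsilon_t^2-\sigma^2)$ by at most $T^{-1/2}Z_T$. This has mean at most $CT^{1/2-r}\to0$, so the central limit theorem gives the result.

*Part (a).* Since $2r>1$, we have $E\sum_nZ_{n^2}/n^2\le C\sum_nn^{-2r}<\infty$. Hence $Z_{n^2}/n^2\to0$ a.s. Next,

$$S_T:=|\upsilon|^2-Z_T=\inf_{\|h\|^2_{Sob}\le4L}\ \sum_{t\le T}(\upsilon_t-h(x_t))^2$$

is nondecreasing in $T$. With $n=\lfloor T^{1/2}\rfloor$, this and (A.2) give

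$$\frac{n^2}{T}\cdot\frac{S_{n^2}}{n^2}\ \le\ \frac{S_T}{T}\ \le\ s^2\ \le\ \frac1T\sum_{t\le T}\upsilon_t^2. \tag{A.3}$$

By the strong law, both ends converge to $\sigma^2$ a.s. ∎

**COMMENT:** The proof of the main theorem is now complete. Inequality (A.3) also shows that $Z_T/T\to0$ a.s., which we use for the extension to systems. ∎

**PROOF OF THEOREM 3.3.1:** Take $L=\max L_i$ in (3.1.1) and put $g=\hat f-f_o$. Let $u_i\in\mathbb R^T$ be the vector of errors in equation $i$. Choose $\lambda>0$ with $\Lambda-\lambda I$ positive semidefinite, and put $\omega_i=(2/\lambda)\sum_j\Lambda_{ij}u_j$. Since $f_o$ is feasible,

$$\lambda\sum_i|\mathbf g_i|^2\le\sum_tg(x_t)'\Lambda g(x_t)\le2\sum_tg(x_t)'\Lambda\upsilon_t=\lambda\sum_i\omega_i'\mathbf g_i.$$

Therefore

$$\sum_i|\mathbf g_i|^2\le\sum_i\left(2\omega_i'\mathbf g_i-|\mathbf g_i|^2\right)\le\sum_iZ_T(\omega_i). \tag{A.4}$$

Inserting $\pm g_j$ in (3.1.1) gives $2|u_i'\mathbf g_j|\le Z_T(u_i)+|\mathbf g_j|^2$. Hence

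$$|T\hat\Sigma_{ij}-u_i'u_j|=|\mathbf g_i'\mathbf g_j-u_i'\mathbf g_j-u_j'\mathbf g_i|\le\tfrac12Z_T(u_i)+\tfrac12Z_T(u_j)+2\sum_lZ_T(\omega_l). \tag{A.5}$$

Each $u_i$ and each $\omega_i$ has i.i.d. entries with mean zero and finite variance, independent of the design. By Theorem 3.1.1 and the Comment, every $Z_T$ in (A.4) and (A.5) has mean at most a constant times $T^{1-r}$ and is $o(T)$ a.s. Part (b) follows by taking expectations. Parts (a) and (c) follow from the strong law and the central limit theorem applied to $\upsilon_t\upsilon_t'$. ∎
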